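# Strictly proper scoring rules that are sensitive to distance on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic estimate of an unknown node should score better when some of its mass moves along a shortest path towards the true node. We call this property distance sensitivity. The Resistance score of Hilfiker, Brack and Sterchi is strictly proper on every connected graph and extends the Error distance on trees. We show that it is distance-sensitive only on block graphs, and that other kernels cannot in general repair this. We then study the score defined by symmetric Sinkhorn scaling. For an explicit range of its parameter, it is bounded, real-analytic, strictly proper, equal to the Error distance on point estimates, and strictly distance-sensitive. This holds on every graph of negative type and on every graph with unique shortest paths, hence on every connected graph with generic edge lengths. Two impossibility theorems limit further improvement. Sensitivity cannot be extended from shortest paths to all moves that end closer to the truth, and bounded sensitive scores must degenerate on large complete bipartite graphs.

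## 1 Introduction

Source detection, fault localisation and hierarchical classification all ask for one unknown node of a graph. Methods for these tasks usually return a distribution over the nodes. A score for such an estimate should favour honest probabilities, and it should give credit for mass placed near the true node.

Hilfiker et al. (2026) proposed two scores for this purpose, the Resistance score and the Diffusion score. Their main result is that both are strictly proper on connected graphs, and that the Resistance score generalises the Brier score, the Ranked probability score (RPS) and, on trees, the Error distance. Outside special graphs, they illustrate the credit for proximity by examples and experiments.

In this paper we ask for a guarantee: moving mass along a shortest path towards the true node must always improve the score. We seek this guarantee without giving up the finiteness and smoothness of the Resistance score.

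Our main contributions are:

- We characterise the distance-sensitive kernel scores. The Resistance score qualifies exactly on block graphs. On grids, hypercubes and the Hoffman–Singleton graph, no strictly proper kernel score qualifies (Corollary 5.2).
- We show that the Sinkhorn score has the desirable properties that the Resistance score has on trees, on **all graphs of negative type and all graphs with unique shortest paths** (Theorem 5.6). On an arbitrary connected graph, this gives sensitivity along one shortest path between each pair of nodes (Corollary 5.7).
- We prove two impossibility theorems that assume neither a kernel form nor differentiability (Theorems 5.8 and 5.9).

Section 2 states the problem, Section 3 gives background, and Section 4 reviews earlier work. The results are in Section 5, and Section 6 discusses what remains open. The impossibility theorems are proved in the appendices.

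## 2 Problem Statement

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes and positive edge lengths. We call $G$ *unweighted* if all lengths equal one. Write $d$ for the shortest-path distance, $\operatorname{diam}$ for its maximum, $\Delta$ for the simplex of distributions on $V$, and $e_j$ for the point mass at $j$.

A *scoring rule* is a function $S:\Delta\times V\to\mathbb R\cup\{\infty\}$ with $S(p,i)<\infty$ whenever $p_i>0$. Smaller values are better. We say that $S$ *extends the Error distance* if $S(e_j,i)=d(j,i)$ for all $i,j$.

**Definition 2.1.** A *move* is a triple $(u,v;i)$ of nodes with $u\notin\{v,i\}$. The rule $S$ *respects* the move if
$$S\big(p+t(e_v-e_u),\,i\big)\le S(p,i)\qquad\text{for all }p\in\Delta,\ 0<t\le p_u .$$
It *rewards* the move if, in addition, the inequality is strict whenever $S(p,i)<\infty$. The move is *geodesic* if $d(u,i)=d(u,v)+d(v,i)$. The rule is *distance-sensitive* if it respects all geodesic moves, and *strictly distance-sensitive* if it rewards them all.

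The problem is to find a finite, continuous, strictly proper rule that extends the Error distance and is strictly distance-sensitive.

## 3 Background on Proper Scoring Rules

A rule is *proper* if $\sum_iq_iS(q,i)\le\sum_iq_iS(p,i)$ for all $p,q\in\Delta$, with the convention $0\cdot\infty=0$. It is *strictly proper* if equality forces $p=q$. Throughout, "positive definite" is meant in the strict sense.

### 3.1 Kernel scores

A symmetric matrix $\rho$ with zero diagonal defines the *kernel score*
$$S_\rho(p,i)=(\rho p)_i-\tfrac12p^\top\rho p .$$
Its expected excess loss when $p$ is reported instead of $q$ is $-\frac12(p-q)^\top\rho(p-q)$. It is therefore strictly proper exactly when $x^\top\rho x<0$ for all nonzero $x\perp\mathbf 1$ (Gneiting and Raftery, 2007).

Let $L$ be the Laplacian of an unweighted graph. The Resistance score and the $\tau$-Diffusion score are the kernel scores with
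$$\rho(j,k)=(e_j-e_k)^\top B\,(e_j-e_k),$$
where $B=L^\dagger$ and $B=e^{-\tau L/2}$, respectively. For such kernels,
$$\rho(u,v)+\rho(v,i)-\rho(u,i)=2(e_u-e_v)^\top B\,(e_i-e_v).\tag{1}$$

The graph has *negative type* if $\sum_{j,k}x_jx_kd(j,k)\le0$ for all $x\perp\mathbf 1$. By Schoenberg's theorem, this holds if and only if $d(j,k)=\|y_j-y_k\|^2$ for some points $y_j$ in a Euclidean space. Examples are trees, cycles, complete graphs and their Cartesian products (Deza and Laurent, 1997).

### 3.2 Entropy

The *entropy* of a proper rule is $H(p)=\sum_ip_iS(p,i)$. We call the rule *regular* if $H$ is continuous. Bounded proper rules and the logarithmic score are regular.

For $x\in\mathbb R_{\ge0}^V$, put $|x|=\sum_jx_j$ and $F(x)=|x|H(x/|x|)$, with $F(0)=0$. Propriety gives
$$F(x)=\min_{p\in\Delta}\sum_jx_jS(p,j),\tag{2}$$
so $F$ is concave and homogeneous of degree one.

**Lemma 3.1.** *If a regular proper rule respects $(u,v;i)$, then for all $x\ge0$ and $s,t>0$,*
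$$F(x+se_i+te_u)-F(x+te_u)\ \ge\ F(x+se_i+te_v)-F(x+te_v).\tag{3}$$
*The inequality is strict if the rule rewards the move.*

*Proof.* For $y\ge0$, the function $r\mapsto F(y+re_i)$ is concave and continuous on $[0,\infty)$. By (2), at each $r>0$ it has the supergradient $S\big((y+re_i)/(|y|+r),\,i\big)$. Its increment over $[0,s]$ is the integral of this supergradient. Compare the integrands for $y=x+te_u$ and $y=x+te_v$. ∎

## 4 Related Work

**Scores for node selection.** Our starting point is Hilfiker et al. (2026). We keep their setting and add the requirement of Definition 2.1. The link between additivity of resistance distance and cut nodes, used in Corollary 5.2, is classical (Klein and Randić, 1993).

**Sensitivity to distance.** On a path, Definition 2.1 is the notion of Staël von Holstein (1970), who showed that the RPS satisfies it. In formal epistemology, Oddie (2019) showed that a strong proximity principle conflicts with propriety. Schoenfield (2022) obtained weaker principles from weighted Brier scores for particular metrics, and asked whether every space of outcomes admits a proper score that values proximity. McCutcheon (2023) answered affirmatively. We have not had access to the full text of his note. To our recollection it uses a logarithmic, and thus unbounded, score of the kind described in Section 6, and we claim no novelty for that construction. Our positive results concern bounded scores that extend the Error distance.

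**Losses from optimal transport.** Up to normalisation, the score in Section 5.2 is the symmetric Sinkhorn potential of Feydy et al. (2019), from which Mensch et al. (2019) built a geometric loss. Its existence, its strict propriety for positive definite kernels and its kernel-score limit follow from their work, although we include short proofs. Our contribution is the identity of Lemma 5.5 and the distance sensitivity derived from it.

## 5 Strictly proper, distance-sensitive scoring rules

### 5.1 The reach of kernel scores

**Proposition 5.1.** *The score $S_\rho$ is distance-sensitive if and only if $\rho$ satisfies the triangle inequality and $\rho(u,i)=\rho(u,v)+\rho(v,i)$ for every geodesic move $(u,v;i)$.*

*Proof.* The derivative of $S_\rho(\cdot,i)$ at $p$ in the direction $e_v-e_u$ is
$$-\sum_jp_j\big[\rho(u,i)-\rho(v,i)-\rho(u,j)+\rho(v,j)\big].\tag{4}$$
The move is thus respected exactly when every bracket is nonnegative. The moves $(u,v;v)$ are always geodesic, and for them this condition is the triangle inequality. For a general geodesic move, $j=v$ gives $\rho(u,i)\ge\rho(u,v)+\rho(v,i)$, so equality holds. Conversely, the two conditions make every bracket nonnegative. ∎

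A *block graph* is a connected graph in which every maximal 2-connected subgraph is complete.

**Corollary 5.2.** *Let $G$ be unweighted.*

1. *The Resistance score is distance-sensitive if and only if $G$ is a block graph.*
2. *If $G$ is not complete, the $\tau$-Diffusion score is distance-sensitive for at most finitely many $\tau$.*
3. *If $G$ has an induced 4-cycle, or is the Hoffman–Singleton graph, then no strictly proper kernel score is distance-sensitive.*

*Proof.* 1. For $u,i\ne v$ and $B=L^\dagger$, the right side of (1) equals $2(L_v^{-1})_{ui}$, where $L_v$ is $L$ without row and column $v$. The Neumann series writes this entry as a sum of positive terms over the walks from $u$ to $i$ in $G-v$. So the triangle inequality holds, with equality exactly when $v$ separates $u$ from $i$.

A non-complete block contains an induced path $u,v,i$, and $v$ does not separate its ends. Conversely, suppose an interior node $v$ of a shortest path does not separate the ends of that path. Then its two neighbours on the path lie on a common cycle. They are non-adjacent, so their block is not complete.

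2. Take an induced path $u,v,i$. The right side of (1) is a finite sum of real exponentials in $\tau$, and it equals $2$ at $\tau=0$. It therefore has finitely many zeros.

3. On an induced 4-cycle, additivity makes the $\rho$-length of each diagonal half the $\rho$-perimeter. The vector $x$ with entries $1,-1,1,-1$ around the cycle then satisfies $x^\top\rho x=0$.

The Hoffman–Singleton graph is regular and edge-transitive, has diameter two, and has the adjacency eigenvalue $-3$ (Brouwer et al., 1989, §13.1). Averaging $\rho$ over its automorphisms preserves additivity and strict propriety, and gives $cd$ with $c>0$. An eigenvector $x$ for $-3$ is orthogonal to $\mathbf 1$ and satisfies $\sum x_jx_kd(j,k)=(-2+3)\|x\|^2>0$. This contradicts propriety. ∎

### 5.2 The Sinkhorn score

Fix $\beta>0$ and put $Z_{jk}=e^{-\beta d(j,k)}$. For each $p\in\Delta$, there is a unique $a\in(0,\infty)^V$ with
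$$a_i\sum_jZ_{ij}a_jp_j=1\qquad\text{for all }i\in V.\tag{5}$$
Indeed, on the support of $p$, equation (5) says that $f=\log a$ is a critical point of
$$\tfrac12\sum_{j,k}p_jp_kZ_{jk}e^{f_j+f_k}-\sum_jp_jf_j .$$
The terms with $j=k$ make this function strictly convex and coercive in those coordinates. The remaining coordinates of $a$ are then read off from (5).

**Definition 5.3.** The *Sinkhorn score* is $S^\beta(p,i)=\beta^{-1}\log a_i$.

We use the matrices
$$A=\operatorname{diag}(a),\qquad P=\operatorname{diag}(p),\qquad K=AZA .$$
Equation (5) says that $Kp=\mathbf 1$. When $Z$ is positive definite, we also put
$$M=(K^{-1}+P)^{-1}.$$

**Proposition 5.4.** *If $Z$ is positive definite, then $S^\beta$ is strictly proper, takes values in $[0,\operatorname{diam}]$, and extends the Error distance. It is real-analytic on the closed simplex, and its derivative in a direction $x\perp\mathbf 1$ is $-\beta^{-1}(Mx)_i$.*

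*Proof.* Let $a$ and $b$ solve (5) for $p$ and $q$, and put $\mu_j=a_jp_j$ and $\nu_j=b_jq_j$. Then $(Z\mu)_i=1/a_i$ and $\mu^\top Z\mu=\nu^\top Z\nu=1$. The inequalities of Jensen and Cauchy–Schwarz give
$$\sum_iq_i\log\frac{b_i}{a_i}\le\log\sum_i\frac{q_ib_i}{a_i}=\log\nu^\top Z\mu\le0 .$$
Equality forces $\mu=\nu$, hence $a=b$ and $p=q$. This proves strict propriety.

Cauchy–Schwarz also gives $1/a_i=e_i^\top Z\mu\le1$. Inserting $a\ge1$ into the sum in (5) yields $a_i\le e^{\beta\operatorname{diam}}$. For $p=e_j$, the solution is $a_i=e^{\beta d(j,i)}$.

Finally, write (5) as $f_i+\log\sum_jZ_{ij}e^{f_j}p_j=0$. At a solution, the Jacobian in $p$ is $K$. The Jacobian in $f$ is $I+KP=K(K^{-1}+P)$, which is invertible. The analytic implicit function theorem applies at every point of $\Delta$ and gives $\partial f/\partial p=-M$. ∎

By Proposition 5.4, distance sensitivity is a comparison between entries of $M$. The next identity reduces it to positivity of those entries.

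**Lemma 5.5.** *Let $Z$ be positive definite and let $(u,v;i)$ be a geodesic move. Then*
$$M_{iv}-M_{iu}=\sum_jp_jr_j\,(M_{iv}+M_{ij}),\qquad r_j:=a_ja_u\,(Z_{ju}-Z_{jv}Z_{vu})\ge0 .\tag{6}$$
*In particular, if all entries of $M$ are positive for every $p\in\Delta$, then $S^\beta$ is strictly distance-sensitive.*

*Proof.* The triangle inequality gives $r_j\ge0$. Moreover $r_u>0$, and $r_i=0$ because the move is geodesic.

Put $\theta=Z_{vu}a_u/a_v$, so that $r=K(e_u-\theta e_v)$. Since $Kp=\mathbf 1$, we have $p^\top r=1-\theta$. Applying $M(K^{-1}+P)=I$ to $r$ gives
$$M(e_u-\theta e_v)+MPr=r .$$
Its $i$-th coordinate reads $M_{iu}-\theta M_{iv}+\sum_jM_{ij}p_jr_j=0$. Substituting $\theta=1-p^\top r$ proves (6).

If $M$ has positive entries, the right side of (6) is positive whenever $p_u>0$. The score then decreases strictly throughout the move. ∎

We can now state the main result. Let $\gamma$ be the smallest positive value of $d(j,k)+d(k,l)-d(j,l)$ over all $j,k,l\in V$. For unweighted graphs, $\gamma\ge1$.

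**Theorem 5.6.** *Suppose that one of the following holds:*

- *(a) $G$ has negative type and $0<\beta\le1/(8\operatorname{diam})$;*
- *(b) any two nodes of $G$ are joined by a unique shortest path, and $\beta\ge3N/\gamma$.*

*Then $S^\beta$ is strictly proper and strictly distance-sensitive. It is real-analytic on the closed simplex, takes values in $[0,\operatorname{diam}]$, and extends the Error distance.*

*Proof.* By Proposition 5.4 and Lemma 5.5, it suffices to show that $Z$ is positive definite and that $M$ has positive entries for every $p$.

*Case (a).* By Schoenberg's theorem, $Z_{jk}=e^{-\beta\|y_j-y_k\|^2}$ for distinct Euclidean points $y_j$. Such a Gaussian kernel matrix is positive definite.

Write $K=\mathbf 1\mathbf 1^\top+U$. Then $U$ is symmetric and $Up=0$. Since $1\le a_j\le e^{1/8}$ and $e^{-1/8}\le Z_{jk}\le1$, every entry of $U$ has absolute value at most $\eta:=e^{1/4}-1<1/3$. The series
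$$X=\sum_{m\ge0}(-UP)^mU$$
therefore converges, and its entries have absolute value at most $\eta/(1-\eta)<1/2$. It satisfies $(I+UP)X=U$ and $p^\top X=0$. Together with $KP\mathbf 1=\mathbf 1$, this gives
$$(I+KP)\big(\tfrac12\mathbf 1\mathbf 1^\top+X\big)=\mathbf 1\mathbf 1^\top+U=K .$$
Hence $M=\frac12\mathbf 1\mathbf 1^\top+X$, which has positive entries.

*Case (b).* Write $Z=I+Y$. Taking $l=j$ in the definition of $\gamma$ shows that distinct nodes are at distance at least $\gamma/2$. The row sums of $Y$ are thus at most $Ne^{-3N/2}<1$, and $Z$ is positive definite.

Let $T=PA^2$. Its diagonal entries $K_{jj}p_j$ lie in $[0,1]$, because $Kp=\mathbf 1$. We have $M=ACA$ with $C=(Z^{-1}+T)^{-1}$. The matrix $C$ is positive definite, so only its off-diagonal entries need attention.

Put $Q=(I+T)^{-1}$ and $R=I-Q$, so that $0\le R_{kk}\le\frac12$. From $I+ZT=(I+YR)Q^{-1}$ and $Z=(I+YR)+YQ$ we obtain
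$$C=(I+ZT)^{-1}Z=Q+Q(I+YR)^{-1}YQ .$$
For $i\ne j$, the absolutely convergent Neumann series gives
$$\frac{C_{ij}}{Q_{ii}Q_{jj}Z_{ij}}=\sum\ \prod_{s=1}^m(-R_{k_sk_s})\ \exp\Big(-\beta\sum_{s=0}^m\varepsilon_s\Big).\tag{7}$$
The outer sum runs over all $m\ge0$ and all sequences $i=k_0,k_1,\dots,k_{m+1}=j$ in which consecutive nodes differ. The *excess* of step $s$ is
$$\varepsilon_s=d(i,k_s)+d(k_s,k_{s+1})-d(i,k_{s+1}),$$
which is either zero or at least $\gamma$.

All excesses vanish exactly when $k_1,\dots,k_m$ is a subsequence of the interior of the unique shortest path from $i$ to $j$. These sequences contribute
$$\prod_{k\text{ interior}}(1-R_{kk})\ \ge\ 2^{2-N}.$$

Now take a sequence with $g\ge1$ steps of positive excess. Cutting it at those steps leaves $g+1$ pieces. Along each piece $d(i,\cdot)$ increases strictly, so each piece is determined by its set of nodes. There are thus at most $2^{N(g+1)}$ such sequences. Since $e^{-\beta\gamma}\le8^{-N}$, all remaining terms of (7) have total absolute value at most
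$$\sum_{g\ge1}2^{N(g+1)}8^{-Ng}=\frac{2^{-N}}{1-4^{-N}}<2^{1-N}.$$
Hence $C_{ij}>0$. ∎

On any connected graph, shortest paths are unique for all edge lengths outside a finite union of hyperplanes. For unweighted graphs, we obtain the following.

**Corollary 5.7.** *Let $G$ be any connected unweighted graph and let $0<\epsilon<1$. There are a choice of one shortest path between each pair of nodes and a strictly proper, real-analytic rule $S$ with values in $[0,\operatorname{diam}+\epsilon]$, such that:*

1. *$|S(e_j,i)-d(j,i)|<\epsilon$ for all $i,j$;*
2. *$S$ rewards $(u,v;i)$ whenever $v\ne u$ lies on the chosen path from $u$ to $i$.*

*Proof.* Give the $r$-th edge the length $1+\epsilon2^{-r}$, for $r=1,\dots,|E|$. Every path gains less than $\epsilon$ in length, and different edge sets gain different amounts. The new shortest paths are therefore unique, and they are shortest in $G$. Apply Theorem 5.6(b). ∎

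**Connections to classical scores.** Suppose $G$ has negative type, and write $s_i=S^\beta(p,i)\in[0,\operatorname{diam}]$. Expanding (5) as $\beta\to0$ gives
$$s_i+p^\top s=\sum_jp_jd(j,i)+O(\beta).$$
Averaging over $i\sim p$ determines $p^\top s$ and shows that $S^\beta\to S_d$. This limit is the Resistance score on unweighted trees, the RPS on paths, and half the Brier score on complete graphs.

### 5.3 Comparison of scores: a toy example

Join the true node $i$ to a node $u$ by $m$ internally disjoint paths with $\ell\ge2$ edges each. The Resistance score of the point estimate $e_u$ is $\ell/m$. Every other wrong node $v$ has degree two, so the Resistance score of $e_v$ is at least $1/2$.

For $m>2\ell$, the Resistance score therefore ranks the farthest node as the best of all wrong answers. The Sinkhorn score assigns each point estimate its distance from $i$, and ranks $u$ last.

### 5.4 Limits on distance sensitivity

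One might want to respect every move that ends closer to the truth, whether or not it follows a shortest path. This is impossible, even if we consider only moves that reduce the distance by a large factor.

**Theorem 5.8.** *Let $\kappa\ge1$ be an integer, and let $G$ be unweighted with $\operatorname{diam}\ge3\kappa^2+5\kappa+5$. No regular, proper, strictly distance-sensitive rule respects all moves with $\kappa\,d(v,i)<d(u,i)$. In particular, if $\operatorname{diam}\ge13$, no regular proper rule rewards every move with $d(v,i)<d(u,i)$.*

The proof is in Appendix A. The second limit concerns boundedness. For an edge $kl$, let
$$J_{kl}=H\big(\tfrac12e_k+\tfrac12e_l\big)-\tfrac12H(e_k)-\tfrac12H(e_l).$$
This is the average cost of splitting the estimate evenly between $k$ and $l$ instead of naming the correct one. For the Resistance score on a star of any size, $J_{kl}=1/4$ and all scores lie in $[0,2]$. No such uniformity is possible for all graphs of diameter two.

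**Theorem 5.9.** *For each $n$, let $S_n$ be a proper, distance-sensitive rule on the unweighted graph $K_{n,n}$, with values in $[0,1]$. Then the average of $J_{kl}$ over the edges tends to zero as $n\to\infty$.*

The proof is in Appendix B.

## 6 Discussion

**Scope and limitations.** Theorem 5.6 does not cover graphs that have tied shortest paths and also fail to have negative type. For these, Corollary 5.7 treats only one shortest path per pair. We have not determined whether every such graph admits a finite, continuous, strictly proper rule that rewards all geodesic moves. By Theorem 5.9, a general solution would have to depend on the size of the graph.

If infinite values are acceptable, the rule
$$S_d(p,i)-\operatorname{diam}\cdot\log p_i$$
works on every graph. It is strictly distance-sensitive by (4). It is strictly proper by Pinsker's inequality and the bound $\sum x_jx_kd(j,k)\le\frac12\operatorname{diam}\,\|x\|_1^2$ for $x\perp\mathbf 1$. However, it gives every wrong point estimate the same infinite score, so it does not extend the Error distance.

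**Choice of scoring rule.** On block graphs, the Resistance score is already distance-sensitive, and it is explicit and parameter-free. The Sinkhorn score requires solving (5) and choosing $\beta$. The range in Theorem 5.6(a) depends only on the diameter. The threshold in (b) can be very large when shortest paths are nearly tied, and we have not optimised it.

**Extensions and future work.** Hilfiker et al. (2026) suggest an extension to directed graphs. Strict sensitivity along directed shortest paths already fails on the directed triangle. It would require rewarding $(1,2;3)$, $(2,3;1)$ and $(3,1;2)$. For a regular proper rule, adding the three strict inequalities (3) with $x=0$ and $s=t=1$ gives $0>0$. It would be useful to know which directed graphs avoid such obstructions.

## 7 Conclusion

The Resistance score is distance-sensitive only on block graphs, and on grids no strictly proper kernel score is distance-sensitive. The Sinkhorn score combines strict propriety, boundedness, agreement with the Error distance and strict distance sensitivity on all graphs of negative type and on all connected graphs with generic edge lengths. On unweighted graphs of diameter at least 13, no regular proper rule can extend this guarantee to every move that ends closer to the truth.

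## A Moves that leave shortest paths

*Proof of Theorem 5.8.* Suppose such a rule exists. Put
$$b=\kappa(\kappa+1)+1,\qquad n=(\kappa+1)(\kappa+2)+1 .$$
Since $n+2b=3\kappa^2+5\kappa+5$, there is a shortest path whose nodes we can label $-b,\dots,n+b$. All vectors below are supported on this path, where $d(j,k)=|j-k|$.

Define $\phi_w(x)=F(x+e_w)-F(x)$. For every respected move $(u,v;i)$, Lemma 3.1 gives:

- (i) $\phi_u-\phi_v$ is nondecreasing in $x_i$;
- (ii) $\phi_i(x+te_u)\ge\phi_i(x+te_v)$ for $t\ge0$.

Homogeneity and concavity also give:

- (iii) if $x_w>0$, then $\phi_w(\lambda x)$ converges, as $\lambda\to\infty$, to the finite right derivative $\partial_w^+F(x)$.

Write $x\preceq_wy$ if $\phi_w(\lambda x)-\phi_w(\lambda y)$ is bounded above as $\lambda\to\infty$. This relation is transitive and obeys three rules. The first two follow from (i) and (iii), and the third from (ii).

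- *Insertion.* If $x_j>0$ and $(w,j;k)$ is respected, then $x\preceq_wx+e_k$.
- *Deletion.* If $x_j>0$ and $(j,w;k)$ is respected, then $x+e_k\preceq_wx$.
- *Relocation.* If $(k,j;w)$ is respected, then $x+e_j\preceq_wx+e_k$.

Let $\Sigma=\{-b,\kappa+1,\kappa+2\}$, with indicator vector $\mathbf 1_\Sigma$.

**Step 1: $\mathbf 1_\Sigma\preceq_ne_{n+b}$.** Insert units successively at $k=\kappa+3,\dots,n-\kappa-1$, using $j=k-1$. This is allowed because $\kappa<n-k$. Relocate the unit at $n-\kappa-1$ to $n+b$, which is allowed because $\kappa(\kappa+1)<b$. Delete all other units, using the geodesic moves $(n+b,n;k)$.

**Step 2: $e_{n+b}\preceq_0\mathbf 1_\Sigma$.** Insert units successively at $k=n+b-1,\dots,\kappa+1$, using $j=k+1$ and $\kappa<k$. Insert a second unit at $\kappa+1$ in the same way, and relocate it to $-b$. Delete the units at $k\ge\kappa+3$, using the geodesic moves $(-b,0;k)$.

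**Step 3: a common limit.** Put $\Gamma=\phi_n-\phi_0$. The move $(0,n;n+b)$ is geodesic, so (i) gives $\Gamma(\lambda e_{n+b})\le\Gamma(0)$. By Steps 1 and 2, $\Gamma(\lambda\mathbf 1_\Sigma)$ is bounded above as $\lambda\to\infty$.

The move $(n,0;k)$ is respected for every $k\in\Sigma$. It is geodesic for $k=-b$, and otherwise $\kappa k<n-k$. So $\Gamma$ is nondecreasing in all three coordinates of $\Sigma$. Any $x$ with support exactly $\Sigma$ lies between two positive multiples of $\mathbf 1_\Sigma$. Hence $\Gamma(\lambda x)$ has the same finite limit for all such $x$.

**Step 4: contradiction.** Put $k=-b$, $l=\kappa+1$ and $m=\kappa+2$. In the decomposition
$$\Gamma=(\phi_n-\phi_m)+(\phi_m-\phi_l)+(\phi_l-\phi_0),$$
each bracket is nondecreasing in $x_k$, by (i) applied to geodesic moves. By Step 3, the increment of $\Gamma$ from $\lambda x$ to $\lambda(x+e_k)$ tends to zero. The same is then true of the middle bracket. By (iii), $\partial_m^+F-\partial_l^+F$ takes equal values at $x$ and $x+e_k$.

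The function $\phi_k$ is locally Lipschitz on the open orthant of $\mathbb R^\Sigma$. We have just shown that its derivative in the direction $e_m-e_l$ vanishes almost everywhere. It is therefore constant in that direction, and
$$\phi_k(\mathbf 1_\Sigma+e_m)=\phi_k(\mathbf 1_\Sigma+e_l).$$
This contradicts the strict form of (3) for the geodesic move $(m,l;k)$. ∎

## B Bounded scores on complete bipartite graphs

*Proof of Theorem 5.9.* Suppose the average of $J_{kl}$ is at least $\delta>0$ along a subsequence. Averaging $S_n$ over the automorphisms of $K_{n,n}$ preserves the hypotheses and makes all $J_{kl}$ equal to their average. By (2), the corresponding functions $F_n$ satisfy
$$0\le F_n(x+y)-F_n(x)\le|y|\qquad(x,y\ge0).\tag{8}$$

**Step 1: passage to an infinite graph.** Regard the graphs as nested inside the complete bipartite graph with countably infinite sides $V_1,V_2$. The Arzelà–Ascoli theorem and a diagonal argument give a subsequential limit $F$ on finitely supported nonnegative vectors. It is concave and homogeneous, and it is invariant under permutations of each side and under exchanging the sides. It satisfies (8), satisfies (3) for geodesic moves, and has $J_{kl}\ge\delta$.

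A move $(u,v;i)$ is geodesic if $u\ne i$ lie on one side and $v$ lies on the other. Telescoping (3) therefore gives
$$F(x+y+z)-F(x+z)\ \ge\ F(x+y+z')-F(x+z')\tag{9}$$
whenever $y$ and $z$ have disjoint supports on one side, $z'$ is supported on the other side, and $|z|=|z'|$.

**Step 2: diffuse mass.** Fix $k\in V_1$ and $l\in V_2$. For $a,b,s,t\ge0$, define
$$\Phi(a,b,s,t)=\sup F(ae_k+be_l+y+z),$$
where $y$ has mass $s$ on $V_1\setminus\{k\}$ and $z$ has mass $t$ on $V_2\setminus\{l\}$. This function is concave and homogeneous.

The supremum is approached whenever the largest entries of $y$ and $z$ tend to zero. Indeed, by symmetry and concavity, a vector supported on at most $m$ nodes does no better than a uniform vector of the same mass on $m$ nodes. In turn, every vector of mass $s$ with entries at most $s/m$ is a convex combination of such uniform vectors, and so does at least as well. We may thus pass to $\Phi$ in (9) by spreading mass over more and more nodes.

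**Step 3: the side of the diffuse mass is irrelevant.** Fix $a,b\ge0$ and $h>0$, and put
$$\Gamma(s,t)=\Phi(a,b,s+h,t)-\Phi(a,b,s,t+h).$$
By (9), $\Gamma$ is nondecreasing in $s$ and nonincreasing in $t$. Concavity gives $\Gamma(s+c,t)\le\Gamma(s,t+c)$ for $c\ge0$. Hence
$$\Gamma(s,t)\le\Gamma(s+c,t)\le\Gamma(s,t+c)\le\Gamma(s,t),$$
and $\Gamma$ is constant. Telescoping gives, for every positive integer $m$,
$$m\Gamma=\Phi(a,b,mh,0)-\Phi(a,b,0,mh).$$
By (8) and the symmetry of the sides, the right side has absolute value at most $a+b$. Thus $\Gamma=0$, and we may define
$$\Psi(a,b,h):=\Phi(a,b,h,0)=\Phi(a,b,0,h).$$

**Step 4: the entropy is affine on the edge.** Apply (9) with $y$ a multiple of $e_k$, with $z$ diffuse on $V_1\setminus\{k\}$, and with $z'=he_l$. It shows that $\Psi(a,b,h)-\Psi(a,b+h,0)$ is nondecreasing in $a$. Exchanging the sides shows that $\Psi(a,b,h)-\Psi(a+h,b,0)$ is nondecreasing in $b$.

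Divide by $h$ and let $h\downarrow0$. For $a,b>0$, the right derivatives of $\Psi$ at $(a,b,0)$ exist by concavity, are finite by (8), and depend only on $a/b$. We find that $\partial_3^+\Psi-\partial_2^+\Psi$ is nondecreasing in $a/b$, while $\partial_3^+\Psi-\partial_1^+\Psi$ is nonincreasing in $a/b$. Hence $\partial_1^+\Psi-\partial_2^+\Psi$ is nondecreasing in $a/b$.

The concave function $a\mapsto F(ae_k+(1-a)e_l)$ thus has a nondecreasing derivative wherever it is differentiable. It is therefore affine, so $J_{kl}=0$. This contradicts $J_{kl}\ge\delta$. ∎
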